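\documentclass[9pt,technote]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{A Short Convergence Proof for the Glushchenko--Lastochkin
Adaptive Observer under Finite Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Glushchenko and
Lastochkin on adaptive observation of linear systems with unknown
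physical parameters. The observer and its gains are unchanged. The plant
is observable and satisfies their three heterogeneity hypotheses, the
regressor is finitely exciting, and the switching threshold of the
identification laws is set at a level that is reached, which is also
necessary for adaptation. Under these conditions the state, parameter and
correction gain errors converge exponentially. The key step is that the
identification laws alone bound the input of the state error equation in
an exponentially weighted $L_2$ norm, after which the Cauchy--Schwarz
inequality finishes the proof. The Kalman--Yakubovich--Popov lemma, the
Riccati equation, the joint Lyapunov function and the lower bounds on the
transformed regressors are all dispensed with. No bound on the plant
signals is used, and the supremum of the guaranteed convergence rates is
found.
\end{abstract}

\section{Introduction}

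Control and fault detection often call for the physical states of a plant
whose parameters are unknown and whose input and output are the only
measured signals. Classical adaptive observers, such as Kreisselmeier's
\cite{Kre}, estimate the states of the observer canonical form, and their
parameter estimates converge exponentially under persistent excitation.
Parameter estimation-based observers \cite{GPEBO}, combined with dynamic
regressor extension and mixing (DREM) \cite{DREM}, need only finite
excitation (FE).

Glushchenko and Lastochkin \cite{GL} carried these techniques over to the
physical coordinates. They convert a regression for the transfer function
coefficients into regressions for the plant matrices and the Luenberger
gain, and apply the identification law of \cite{GLP}. Their main result
\cite[Theorem~1]{GL} is exponential convergence of all errors under FE.
Its proof imports a determinant bound from \cite{GLpw} and propagates it
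through three nonlinear transformations. It then obtains a solution of a
Riccati equation from the Kalman--Yakubovich--Popov (KYP) lemma, builds a
joint Lyapunov function for the three errors, and absorbs the cross terms
by completing two squares.

We know of no other proof of this theorem. The extension to disturbed
plants \cite{GLext} refers back to the same argument. A shorter analysis,
which treats the parameter errors first, is given in \cite{GLpebo} for a
different, algebraic observer. It relies on the boundedness of the
signals that multiply those errors. In the observer of \cite{GL} these
signals contain the state estimate, which is not known beforehand to be
bounded.

The purpose of this note is to prove the theorem of \cite{GL} with
neither a joint Lyapunov function nor bounds on those signals. The
conditions are those of \cite{GL}: Assumptions 1--3 and Hypotheses 1--3
below, FE, and a switching threshold that is reached (the last is tacit
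in \cite{GL}, see Remark~\ref{rem:rho}). There are three steps:
\begin{enumerate}
\item[\textbf{S1.}] The scalar regressors cancel from the identification
laws, so it suffices to know that they are nonzero.
\item[\textbf{S2.}] One differentiation of the squared parameter error
shows both that this error decays and that the input of the state error
equation has finite exponentially weighted energy.
\item[\textbf{S3.}] A stable time-invariant system with such an input
has an exponentially decaying state, by the Cauchy--Schwarz inequality.
\end{enumerate}

The regression identities behind \textbf{S1} are due to \cite{GL}, and
they are rederived here in condensed form. The tools of \textbf{S2} and
\textbf{S3} are classical: square integrability of the prediction error
of a gradient law and exponentially weighted $L_2$ estimates are found in
\cite[Chs.~3, 4]{IS}, and separate analysis of the identifier is the
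principle of modular design \cite{KKK}. The contribution is the
observation that the gains of \cite{GL} supply exactly the weighted bound
that is needed, whatever the state estimate does.

Section II states the problem, and Section III recalls the hypotheses
and filters. The theorem is formulated in Section IV, its rate is
examined in Section V, and Section VI concludes. The proofs are in the
Appendix.

\textbf{Notation and Definitions.} The symbol $\|\cdot\|$ denotes the
Euclidean norm and the induced matrix norm, so that
$\lambda_{\max}(MM\T)=\|M\|^2$, and $\col$ stacks vectors. For a square
matrix $N$ and a vector $b$, the mixing step of DREM is written
$\mix(N,b):=(\det N,\ \adj(N)\,b)$. Since $\adj(N)N=(\det N)I$,
\begin{equation}\label{eq:mix}
\mix(N,Nv)=\big(\det N,\ (\det N)\,v\big).
\end{equation}

\begin{definition}\label{def:het}
A vector- or matrix-valued mapping $\mathcal F$ is \emph{heterogeneous
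with multiplier} $\Pi$ if $\Pi(\omega)$ is a known square matrix,
nonsingular for $\omega\ne0$, and a known mapping $\mathcal F^\sharp$
satisfies
\begin{equation}\label{eq:het}
\mathcal F^\sharp(\omega,\omega v)=\Pi(\omega)\mathcal F(v)
\end{equation}
for all $\omega\in\R$ and all $v$ in the domain of $\mathcal F$.
\end{definition}

In \cite{GL} the mapping has the particular form
$\mathcal F^\sharp(\omega,Y)=\mathcal T_{\mathcal F}
(\overline\Xi_{\mathcal F}(\omega)Y)$, which is not needed here.

\begin{definition}
A regressor $\varphi$ is \emph{finitely exciting}
($\varphi\in\mathrm{FE}$) if, for some $\alpha>0$ and
$t_e>t_r^+\ge t_0$,
\begin{equation}\label{eq:FE}
\int_{t_r^+}^{t_e}\varphi(\tau)\varphi\T(\tau)\,d\tau\ge\alpha I.
\end{equation}
\end{definition}

\section{Problem Statement}

For $t\ge t_0$ the plant is
\begin{equation}\label{eq:plant}
\dot x=A(\theta)x+B(\theta)u=\Phi\T(x,u)\Theta_{AB}(\theta),
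\quad y=C\T x.
\end{equation}
The state $x\in\R^n$ and the constant
$\theta\in D_\theta\subset\R^{n_\theta}$ are unknown, and the scalars
$u,y$ are measured. The vector $C$, the mapping $\Theta_{AB}$ and the
matrix $\Phi$ are known. The matrix $\Phi$ is linear in $(x,u)$, and the
second equality in \eqref{eq:plant} holds for all $(x,u)$. The signal $u$
is taken to be locally square integrable, e.g., piecewise continuous, and
differential equations hold almost everywhere. The argument $\theta$ is
often omitted. The standing assumptions of \cite{GL} are as follows.

\begin{assumption}
Under the input $u$, the solutions of \eqref{eq:plant} exist and are
bounded on $[t_0,\infty)$.
\end{assumption}

\begin{assumption}
The Jacobian of $\col(C\T B,\dots,C\T A^{2n-1}B)$ with respect to
$\theta$ has rank $n_\theta$ on $D_\theta$.
\end{assumption}

\begin{assumption}
The pair $(C\T,A(\theta))$ is observable on $D_\theta$.
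\end{assumption}

Let $L(\theta)$ be the gain for which $A_m:=A-LC\T$ has the same
characteristic polynomial as a given Hurwitz matrix $A_{ref}$. Fix
$a,c>0$ such that
\begin{equation}\label{eq:Am}
\|e^{A_mt}\|\le ce^{-at},\quad t\ge0.
\end{equation}
The observer is
\begin{equation}\label{eq:obs}
\dot{\hat x}=\Phi\T(\hat x,u)\hat\Theta_{AB}-\hat L\tilde y,
\quad \tilde y=C\T\hat x-y.
\end{equation}
Put $\tilde x=\hat x-x$, $\tilde\Theta=\hat\Theta_{AB}-\Theta_{AB}$,
$\tilde L=\hat L-L$ and $\varepsilon=\col(\tilde\Theta,\tilde L)$. The
goal is
\begin{equation}\label{eq:goal}
\tilde x(t)\to0,\quad\varepsilon(t)\to0
\quad\text{exponentially as }t\to\infty.
\end{equation}

\section{Preliminaries}

All constructions in this section are taken from \cite{GL}. By
Assumption~3, a change of coordinates $\xi=T(\theta)x$ brings
\eqref{eq:plant} to the observer canonical form
\begin{equation}\label{eq:can}
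\dot\xi=A_0\xi+\psi_ay+\psi_bu,\quad y=C_0\T\xi,
\end{equation}
where $A_0$ has ones on the superdiagonal and zeros elsewhere,
$C_0=\col(1,0,\dots,0)$, and $\psi_a,\psi_b\in\R^n$ depend on $\theta$.
A known matrix $\mathcal L_{ab}$ selects $n_\theta$ coefficients
$\psi_{ab}=\mathcal L_{ab}\col(\psi_a,\psi_b)$.

\begin{hypothesis}
$\Theta_{AB}$ is heterogeneous with multiplier $\Pi_\Theta$.
\end{hypothesis}

\begin{hypothesis}
$\mathcal S(\psi_{ab})=\mathcal G(\psi_{ab})\theta$, where
$\mathcal G(\psi_{ab})$ is nonsingular and $\mathcal G,\mathcal S$ are
heterogeneous with a common multiplier $\Pi_\theta$.
\end{hypothesis}

\begin{hypothesis}
$\mathcal Q(\theta)=\mathcal P(\theta)L(\theta)$, where
$\mathcal P(\theta)$ is nonsingular and $\mathcal P,\mathcal Q$ are
heterogeneous with a common multiplier $\Pi_L$.
\end{hypothesis}

Choose constants $\sigma,k>0$ and a vector $K$ such that
$A_K=A_0-KC_0\T$ is Hurwitz. The measurements drive the following
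filters, all started from zero at $t_0$:
\begin{gather}
\begin{gathered}
\dot z=A_Kz+Ky,\\
\dot\Omega=A_K\Omega+I_ny,\quad\dot P=A_KP+I_nu,
\end{gathered}\label{eq:filt}\\
\dot{\overline q}=e^{-\sigma(t-t_0)}\varphi q,\quad
\dot{\overline\varphi}=e^{-\sigma(t-t_0)}\varphi\varphi\T,
\label{eq:ext}
\end{gather}
where $q=y-C_0\T z$ and
\begin{equation}\label{eq:phi}
\varphi=\col\big(\Omega\T C_0,\ P\T C_0,\ e^{A_K\T(t-t_0)}C_0\big).
\end{equation}
With $\mathcal L_0=[\,I_{2n}\ \ 0_{2n\times n}\,]$, four pairs of signals
are computed in turn:
\begin{subequations}\label{eq:pairs}
\begin{align}
(\Delta,\cY)&=\big(k\det\overline\varphi,\
k\mathcal L_{ab}\mathcal L_0\adj(\overline\varphi)\,\overline q\big),
\label{eq:p1}\\
(\cM_\theta,\cY_\theta)&=\mix\big(\mathcal G^\sharp(\Delta,\cY),\
\mathcal S^\sharp(\Delta,\cY)\big),\label{eq:p2}\\
(\cM_{AB},\cY_{AB})&=\mix\big(\Pi_\Theta(\cM_\theta),\
\Theta_{AB}^\sharp(\cM_\theta,\cY_\theta)\big),\label{eq:p3}\\
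(\cM_L,\cY_L)&=\mix\big(\mathcal P^\sharp(\cM_\theta,\cY_\theta),\
\mathcal Q^\sharp(\cM_\theta,\cY_\theta)\big).\label{eq:p4}
\end{align}
\end{subequations}
These are the signals of \cite[(14)--(16), (20)]{GL}.

\section{Main Result}

Only the following qualitative facts about \eqref{eq:pairs} are needed.

\begin{lemma}\label{lem}
Let Assumptions 1--3 and Hypotheses 1--3 hold. Then:
\begin{enumerate}
\item[(i)] $\Delta$ is nondecreasing, and $\Delta(t_e)>0$ if
$\varphi\in\mathrm{FE}$;
\item[(ii)] $\cY_{AB}=\cM_{AB}\Theta_{AB}$ and $\cY_L=\cM_LL$, and
$\cM_{AB},\cM_L$ are nonzero whenever $\Delta>0$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix.

For $\gamma_0,\gamma_1>0$ and a threshold $\rho>0$, the identification
laws \cite[(21)]{GL} keep $\hat\Theta_{AB}$ and $\hat L$ constant while
$\Delta<\rho$. When $\Delta\ge\rho$, they read
\begin{equation}\label{eq:laws}
\begin{aligned}
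\dot{\hat\Theta}_{AB}&=
-\frac{\gamma_1+\gamma_0\|\Phi(\hat x,u)\|^2}{\cM_{AB}}
\big(\cM_{AB}\hat\Theta_{AB}-\cY_{AB}\big),\\
\dot{\hat L}&=-\frac{\gamma_1+\gamma_0\tilde y^2}{\cM_L}
\big(\cM_L\hat L-\cY_L\big).
\end{aligned}
\end{equation}
The threshold is said to be \emph{reached} at $t_*$ if
$\Delta(t_*)\ge\rho$. By Lemma~\ref{lem}(i), FE guarantees that such
thresholds exist: every $\rho\in(0,\Delta(t_e)]$ is reached at $t_e$, and
every $\rho\in(0,\sup\Delta)$ is reached at some time.

\begin{theorem}[cf.\ {\cite[Theorem~1]{GL}}]\label{thm}
Let Assumptions 1--3 and Hypotheses 1--3 hold, let
$\varphi\in\mathrm{FE}$, and let $\rho>0$ be reached at $t_*$. Then, for
all $\gamma_0,\gamma_1>0$ and all initial estimates, the solution of
\eqref{eq:obs}, \eqref{eq:laws} exists on $[t_0,\infty)$ and the goal
\eqref{eq:goal} is achieved. More precisely, if $0<\lambda\le\gamma_1$
and $\lambda<a$, then for all $t\ge t_*$
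\begin{align}
\|\varepsilon(t)\|&\le e^{-\gamma_1(t-t_*)}\|\varepsilon(t_*)\|,
\label{eq:b1}\\
\|\tilde x(t)\|&\le ce^{-\lambda(t-t_*)}\bigg(\|\tilde x(t_*)\|
+\frac{\|\varepsilon(t_*)\|}{\sqrt{2\gamma_0(a-\lambda)}}\bigg).
\label{eq:b2}
\end{align}
\end{theorem}

The proof is in the Appendix.

Any later instant may serve as $t_*$, and the constants do not depend on
$u$, $x$ or the initial errors. Hence the error system is globally
uniformly exponentially stable once adaptation has started. The proof
uses neither the boundedness in Assumption~1 nor Assumption~2, whose role
is taken over by Hypothesis~2.

The next two remarks check that Theorem~\ref{thm} has the full strength
of the statement printed in \cite{GL}.

\begin{remark}\label{rem:rho}
In \cite{GL} the threshold is taken from
$[\Delta_{\min},\Delta_{\max}]$, and the proof treats the gains as active
for all $t\ge t_e$, which means $\rho\le\Delta(t_e)$.
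Theorem~\ref{thm} covers this case and every other threshold that is
reached. A threshold that is never reached has to be excluded:
$\varepsilon$ is then constant, and \eqref{eq:goal} fails unless
$\varepsilon(t_0)=0$.
\end{remark}

\begin{remark}\label{rem:print}
Two formulas above differ from their printed form in \cite{GL}. The proof
covers the printed forms too.

(a) The condition on a multiplier is printed as
$\det\Pi(\omega)\ge\omega^\ell$ and is applied in \cite[(A9)]{GL} as
$|\det\Pi(\omega)|\ge|\omega|^\ell$. The latter implies the
nonsingularity in Definition~\ref{def:het}. Here nonsingularity serves
only to exclude division by zero in \eqref{eq:laws}. So under the signed
inequality the theorem holds whenever the laws are defined.

(b) The last block of \eqref{eq:phi} is printed as
$e^{A_K(t-t_0)}C_0$, without transposition. By the Cayley--Hamilton
theorem its $n$ entries solve $\chi(d/dt)f=0$, where $\chi$ is the
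characteristic polynomial of $A_K$. Under FE they are linearly
independent, so they span all solutions, including
$C_0\T e^{A_K(t-t_0)}\xi(t_0)$. The relation $q=\varphi\T\eta$ in the
Appendix therefore holds with another constant last block of $\eta$, and
$\mathcal L_0$ discards that block.
\end{remark}

\section{Convergence Rate and Example}

Let $-a_*$ be the largest real part of an eigenvalue of $A_{ref}$. Every
$a\in(0,a_*)$ is admissible in \eqref{eq:Am}. So, under the conditions of
Theorem~\ref{thm}, the error $\col(\tilde x,\varepsilon)$ decays at every
rate below $\min\{\gamma_1,a_*\}$.

No rate above this value holds for all initial estimates. If
$\varepsilon(t_0)=0$, then $\tilde x(t)=e^{A_m(t-t_0)}\tilde x(t_0)$,
which rules out rates above $a_*$. Moreover, \eqref{eq:par} gives
\begin{equation*}
\tilde L(t)=\exp\Big(-\gamma_1(t-t_*)
-\gamma_0\int_{t_*}^t\tilde y^2d\tau\Big)\tilde L(t_*),
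\end{equation*}
and the integral is bounded by \eqref{eq:b2}. Thus a nonzero $\tilde L$
decays at exactly the rate $\gamma_1$, for every $\gamma_0$.

For the plant simulated in \cite[Sec.~V]{GL}, one has $\gamma_1=1$ and
\begin{equation*}
A=\begin{bmatrix}0&2&0\\-1&0&1\\0&1&0\end{bmatrix},\quad
C=\begin{bmatrix}0\\0\\1\end{bmatrix},\quad
L=\begin{bmatrix}5\\2\\3\end{bmatrix}.
\end{equation*}
Here $(A_m+I)^3=0$, so $a_*=1$, and Theorem~\ref{thm} gives every rate
$\lambda<1$ once the threshold is reached. Since $(A_m+I)^2\ne0$, the
matrix $e^{A_mt}$ contains a term $t^2e^{-t}$, and the rate $1$ itself
cannot be guaranteed.

\section{Conclusion and Future Work}

Under the hypotheses of \cite{GL}, finite excitation and a threshold that
is reached, exponential convergence of the observer follows from one
energy inequality for the identifier. That inequality does not involve
the dynamics of the state estimate, so no joint Lyapunov function has to
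be constructed. The argument relies on exact regression equations.
Measurement noise and time-varying parameters destroy this exactness and
remain to be studied.

\section*{Appendix}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\emph{Proof of Lemma~\ref{lem}.} (i) By \eqref{eq:ext},
$\overline\varphi$ starts from zero and has a positive semidefinite
derivative. Its ordered eigenvalues are therefore nonnegative and
nondecreasing, and so is their product $\Delta/k$. Under \eqref{eq:FE},
$\overline\varphi(t_e)\ge\alpha e^{-\sigma(t_e-t_0)}I$, so
$\Delta(t_e)>0$.

(ii) Write \eqref{eq:can} as $\dot\xi=A_K\xi+Ky+\psi_ay+\psi_bu$. By
superposition of the responses \eqref{eq:filt},
\begin{equation*}
\xi=z+\Omega\psi_a+P\psi_b+e^{A_K(t-t_0)}\xi(t_0).
\end{equation*}
Multiplying by $C_0\T$ gives $q=\varphi\T\eta$ with
$\eta=\col(\psi_a,\psi_b,\xi(t_0))$. Hence
$\overline q=\overline\varphi\eta$ by \eqref{eq:ext}, and
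$\cY=\Delta\psi_{ab}$ by \eqref{eq:mix}.

Now take \eqref{eq:p2}--\eqref{eq:p4} in order. By \eqref{eq:het} and
Hypotheses 2, 1 and 3, respectively, each right-hand side is
$\mix(N,Nv)$ with
\begin{equation*}
\begin{array}{lll}
\text{\eqref{eq:p2}:}&N=\Pi_\theta(\Delta)\,\mathcal G(\psi_{ab}),
&v=\theta;\\[2pt]
\text{\eqref{eq:p3}:}&N=\Pi_\Theta(\cM_\theta),&v=\Theta_{AB};\\[2pt]
\text{\eqref{eq:p4}:}&N=\Pi_L(\cM_\theta)\,\mathcal P(\theta),&v=L.
\end{array}
\end{equation*}
The first row uses $\cY=\Delta\psi_{ab}$. By \eqref{eq:mix} it gives
$\cY_\theta=\cM_\theta\theta$, which the other two rows use, and these
give the stated identities. If $\Delta>0$, the first $N$ is nonsingular,
so $\cM_\theta\ne0$. Then the other two are nonsingular, so
$\cM_{AB},\cM_L\ne0$. \hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{thm}.} \textbf{S1.} Write
$\Phi=\Phi(\hat x,u)$. By Lemma~\ref{lem}(ii), whenever $\Delta\ge\rho$
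the laws \eqref{eq:laws} reduce to
\begin{equation}\label{eq:par}
\dot{\tilde\Theta}=-(\gamma_1+\gamma_0\|\Phi\|^2)\tilde\Theta,\quad
\dot{\tilde L}=-(\gamma_1+\gamma_0\tilde y^2)\tilde L,
\end{equation}
and otherwise $\dot\varepsilon=0$. Since
$\Phi\T\Theta_{AB}=A\hat x+Bu$, subtracting \eqref{eq:plant} from
\eqref{eq:obs} gives
\begin{equation}\label{eq:state}
\dot{\tilde x}=A_m\tilde x+w,\quad
w:=\Phi\T\tilde\Theta-\tilde L\tilde y.
\end{equation}
The right-hand sides are locally Lipschitz in the errors, with locally
integrable dependence on $t$, so there is a unique maximal solution.
Along it $\|\varepsilon\|$ does not increase. Thus \eqref{eq:obs} is a
linear equation in $\hat x$ with a bounded matrix and a locally
integrable input, and the solution exists for all $t\ge t_0$.

\textbf{S2.} Shift time so that $t_*=0$. By Lemma~\ref{lem}(i),
\eqref{eq:par} holds for all $t\ge0$. Therefore
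\begin{align*}
\frac{d}{dt}\big(e^{2\gamma_1t}\|\varepsilon\|^2\big)
&=-2\gamma_0e^{2\gamma_1t}
\big(\|\Phi\|^2\|\tilde\Theta\|^2+\tilde y^2\|\tilde L\|^2\big)\\
&\le-\gamma_0e^{2\gamma_1t}\|w\|^2,
\end{align*}
because $\|v_1-v_2\|^2\le2\|v_1\|^2+2\|v_2\|^2$. Integration yields
\begin{equation}\label{eq:energy}
e^{2\gamma_1t}\|\varepsilon(t)\|^2
+\gamma_0\int_0^te^{2\gamma_1\tau}\|w(\tau)\|^2d\tau
\le\|\varepsilon(0)\|^2,
\end{equation}
which contains \eqref{eq:b1}.

\textbf{S3.} Apply variation of constants to \eqref{eq:state}, using
\eqref{eq:Am} and $\lambda<a$. Then apply the Cauchy--Schwarz inequality
and \eqref{eq:energy}, using $\lambda\le\gamma_1$:
\begin{align*}
e^{\lambda t}\|\tilde x(t)\|
&\le c\|\tilde x(0)\|
+c\int_0^te^{-(a-\lambda)(t-\tau)}\,e^{\lambda\tau}\|w(\tau)\|\,d\tau\\
&\le c\|\tilde x(0)\|
+\frac{c}{\sqrt{2(a-\lambda)}}\,
\frac{\|\varepsilon(0)\|}{\sqrt{\gamma_0}}.
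\end{align*}
This is \eqref{eq:b2}. \hfill$\square$

\end{document}
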